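\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Rational Learning in a Changing World:\\ Efficiency Without a Steady State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a social network track a Gaussian random walk, using private measurements and their neighbors' past estimates. Frongillo, Schoenebeck and Tamuz studied this problem for boundedly rational agents. We study fully Bayesian agents with perfect recall on symmetric networks. Let $r$ be the ratio of the variance of a measurement to that of a step of the walk.

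On every symmetric expander of bounded degree, finite or infinite, the agents' long-run error is within a constant factor of the best that any communication protocol can achieve. The factor depends neither on $r$ nor on the number of agents. On a regular tree the error is of order $\log r$, against $\sqrt r$ for an isolated agent.

On the same networks, if $r$ is large and there are at least $r$ agents, the process never reaches a steady state. Every $O(\log r)$ rounds, all agents simultaneously and almost completely stop revising their estimates, for a number of rounds of order $\log r$. Their error oscillates forever by a constant fraction of its size.

Without expansion, efficiency can fail by a polynomial factor. On $\Z^\nu$ the long-run error is of order $r^{1/4}$ in every dimension $\nu\ge3$, while the optimum is of order $r^{1/(\nu+2)}$.
\end{abstract}

\section{Introduction}

A group that follows a changing quantity never finishes learning, and each member's opinion mixes recent news with older information that others may already have. We ask how well rational agents do in this situation, and whether the quality of their estimates settles down.

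\subsection{Classical approaches and results}

For a fixed state, Bayesian agents who exchange posteriors come to agree~\cite{GP}. If their signals are independent and Gaussian, then on any finite connected network they agree on the estimate of an observer who sees every signal~\cite{DVZ,MOT}. For a changing state and a single agent, the Bayesian estimate is given by the Kalman filter~\cite{Kalman}, and its error variance converges.

Frongillo, Schoenebeck and Tamuz~\cite{FST} study a network together with a changing state. They show that on the complete graph, agents who remember one number learn as well as is possible, given that communication takes one round. They set as a long term goal the understanding of other networks, and remark that the benchmark has to be changed there.

\subsection{Rationality and memory}

Because the fully rational calculation appears very complex, \cite{FST} and later work on networks restrict either the agents' rules or their memory, and then study steady states. With no such restriction, an agent's estimate is a regression on a list of observations that grows forever, and the law of these observations is determined by the regressions of everybody else. We analyze this process directly, without solving for its coefficients.

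\subsection{Informal statement of the model}

The state performs a Gaussian random walk with steps of variance $1$. In each round every agent measures it with independent noise of variance $r$, sees the estimates that her neighbors announced in the previous round, and announces the conditional expectation of the state given all that she has ever seen. We are mostly interested in large $r$, where single measurements are weak and there is most to gain from others.

The network is undirected and symmetric: all agents, and all links, look alike. Regular trees and the lattices $\Z^\nu$ are examples. We compare the agents with an ideal society in which every measurement is relayed to everybody, at the speed of one link per round.

\subsection{Informal statement of results}

We first show that on expanders of bounded degree, exchanging estimates is as good as relaying all the data, up to a constant factor. On a regular tree this is an exponential improvement over the simple rules of~\cite{FST}.

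We then show that on large expanders, for large $r$, there is no steady state. Although the environment is time-homogeneous, periods of learning alternate with \emph{freezes}, in which measurements keep arriving but estimates barely move. The freezes occur at deterministic times, which are the same for all agents.

Finally, on lattices we find the order of the error in all dimensions from three on. It does not improve with the dimension, although the benchmark does. The table gives the order of the long-run mean squared error. Its first three rows are elementary (see Section~\ref{sec:main}).

\begin{center}
\begin{tabular}{lcc}
 & regular tree, degree $\ge3$ & $\Z^\nu$, $\nu\ge3$\\ \hline
isolated agent & $r^{1/2}$ & $r^{1/2}$\\
best response, symmetric steady state & $\gtrsim r^{1/2}$ & $\gtrsim r^{1/2}$\\
fixed response, common weight & $\gtrsim r^{1/3}$ & $\gtrsim r^{1/3}$\\
\textbf{Bayesian agents} & $\boldsymbol{\log r}$ & $\boldsymbol{r^{1/4}}$\\
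ideal society & $\log r$ & $r^{1/(\nu+2)}$
\end{tabular}
\end{center}

All three results start from one observation: the difference between the estimates of two neighbors is uncorrelated over time. On an expander this forces the disagreement to fall, every $O(\log r)$ rounds, nearly to the level caused by the agents' own recent measurements. We show that agents can agree so closely and so often only if they are accurate. But agents who nearly agree have little to learn from each other, and new information then needs about $\log r$ rounds to build up.

\section{Previous work}

Our state and measurement processes are those of~\cite{FST}, with Gaussian noise and equal precisions. In the \emph{fixed response} model of that paper, agents combine their new measurement and last round's estimates with constant weights. In the \emph{best response} model they choose these weights optimally. In the \emph{penultimate prediction} model they also remember an estimate of the previous state; on the complete graph this is equivalent to full rationality. Shahrampour, Rakhlin and Jadbabaie~\cite{SRJ} compute steady-state errors for other prescribed rules.

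The closest later work is that of Dasaratha, Golub and Hak~\cite{DGH}. Their agents are Bayesian, but see only a current measurement and finitely many rounds of their neighbors' estimates. They prove that a stationary equilibrium exists for every finite memory, and relate good aggregation in networks of large degree to the diversity of signals. We keep the degree bounded and the signals identically distributed, allow perfect recall, and follow the process from time zero. We know of no earlier result giving the order of the error of this process on a tree or a lattice, or showing that it fails to converge.

For a fixed state, Mossel, Olsman and Tamuz~\cite{MOT} show that learning on trees and distance-transitive graphs is as fast as information can travel, and list changing states as a direction for research. Dasaratha and He~\cite{DH} quantify the loss of information when agents act once, in sequence. L\'evy, P\k{e}ski and Vieille~\cite{LPV} find inertia in a stationary model with a changing state and discrete actions. In our model actions are continuous, and the timing of the freezes does not depend on the realized signals.

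In macroeconomics, learning from endogenous signals goes back to Townsend~\cite{Townsend}. Rondina and Walker~\cite{RW} and Huo and Pedroni~\cite{HP} show that the history of an aggregate variable may fail to reveal the state. Chahrour and Jurado~\cite{CJ} show that Townsend's equilibrium is infinite-dimensional. These papers concern stationary equilibria.

Several of our tools are borrowed. Writing estimates as polynomials in the random walk operator is standard for gossip algorithms; see Berthier, Bach and Gaillard~\cite{BBG}. Proposition~\ref{prop:basic}(a) is the analogue of the orthogonality of optimal gossip polynomials, and of the conjugacy relation in the conjugate gradient method~\cite{HS}. The exponential test function in Lemma~\ref{lem:agree} follows Agmon~\cite{Agmon}. Lemma~\ref{lem:sumrule} is modeled on the sum rules for Jacobi matrices of Killip and Simon~\cite{KS}. We prove what we need from scratch.

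\section{Notation and formal model}

Let $G$ be a connected, simple, undirected $d$-regular graph on a set $V$ of $n$ agents, where $2\le n\le\infty$. We read $r/n$ as $0$ when $n=\infty$. Let $P$ be the transition operator of the simple random walk on $G$, acting on $\ell^2(V)$, and let $L=I-P$. Thus $0\le L\le2$.

We call $G$ \emph{symmetric} if, for each $k$, the number $P^k(i,i)$ is the same for all $i$, and $P^k(i,j)$ is the same for all adjacent $i,j$. Such graphs are also called $1$-walk-regular. They include all distance-regular graphs and all arc-transitive graphs, that is, graphs whose automorphisms act transitively on ordered pairs of neighbors.

We say that $G$ has \emph{gap} $\gamma\in(0,1]$ if $\ip{u}{Lu}\ge\gamma\|u\|^2$ for all $u\in\ell^2(V)$, where for finite $V$ we require this only when $\sum_ju(j)=0$. Regular trees of degree at least $3$ have a gap, as does every non-amenable regular graph. The quotients of the cubic tree by the congruence subgroups of $\mathrm{PSL}_2(\Z)$ of odd prime level are finite symmetric graphs with a uniform gap, by Selberg's theorem (see~\cite{Lubotzky}).

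\subsection{Bayesian dynamics}

For $t=0,1,\ldots$, the state and the measurements are
\[
S_t=X_0+\dots+X_t,\qquad M_i(t)=S_t+D_i(t).
\]
The variables $X_t$ and $D_i(t)$ are independent centered Gaussians. The variance of $X_0$ is an arbitrary $v>0$, that of $X_t$ is $1$ for $t\ge1$, and that of $D_i(t)$ is $r>0$. In the notation of~\cite{FST}, $r=\tau^2/\sigma^2$, and all variances are in units of $\sigma^2$. The estimates are defined recursively by
\[
Y_i(t)=\E\bigl[S_t\,\big|\,M_i(s)\text{ for }s\le t;\ Y_j(s)\text{ for }s<t,\ j\sim i\bigr].
\]
On a symmetric graph the error $C_t=\E(S_t-Y_i(t))^2$ does not depend on $i$, by Proposition~\ref{prop:poly} below.

\subsection{Steady states and efficient learning}

As in~\cite{FST}, the process converges to a \emph{steady state} if the covariance matrix of the agents' errors converges. This requires that $C_t$ converge. We call
\[
T=\limsup_{t\to\infty}C_t
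\]
the \emph{long-run error}. Fix an agent $o$, let $B_k$ be the ball of radius $k$ around her, and let
\[
C_t^*=\operatorname{Var}\bigl[S_t\,\big|\,M_j(s)\text{ for all $j,s$ with }s+\operatorname{dist}(o,j)\le t\bigr].
\]
This is the smallest error that $o$ can have under any protocol in which messages, of any size, cross one link per round. In particular $C_t\ge C_t^*$. On the complete graph, equality is the \emph{perfect learning} of~\cite{FST}.

A statement holds at \emph{late} times if it holds after some time that may depend on $G$, $r$ and $v$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\gamma$, or, for lattices, only on $\nu$.

\section{Statement of the main results}\label{sec:main}

\begin{restatable}{theorem}{thmEfficient}\label{thm:eff}
For every $d$ and $\gamma$ there is a $K$ such that, on every symmetric graph of degree $d$ and gap $\gamma$, and for all $r,v>0$,
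\[
\limsup_{t\to\infty}C_t\le K\liminf_{t\to\infty}C_t^*.
\]
If $r\ge2$, then $C_t\asymp C_t^*\asymp\log r+\sqrt{r/n}$ at all late times.
\end{restatable}

\begin{restatable}{theorem}{thmFreeze}\label{thm:freeze}
For every $d$ and $\gamma$ there are $K$ and $r_0$ with the following property. Let $G$ be symmetric, of degree $d$ and gap $\gamma$, let $r_0\le r\le n$, and put $m=\lfloor\log r/(8\log 8d)\rfloor$. Then every late interval of at least $K\log r$ rounds contains a time $s$ such that, for all agents $i$,
\[
\E\bigl(Y_i(s+m)-Y_i(s)\bigr)^2\le r^{-1/2}
\qquad\text{and}\qquad
C_{s+m}\ge C_s+m-r^{-1/2}.
\]
Moreover $\limsup C_t\ge(1+1/K)\liminf C_t$, and for no $v$ does the process converge to a steady state.
\end{restatable}

\begin{restatable}{theorem}{thmLattice}\label{thm:lattice}
Let $G=\Z^\nu$ with $\nu\ge3$. For all $r\ge r_0(\nu)$ and all $v>0$,
\[
\limsup_{t\to\infty}C_t\asymp r^{1/4},
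\]
whereas $C_t^*\asymp r^{1/(\nu+2)}$ at all late times.
\end{restatable}

For comparison, suppose that every agent puts the same constant weight $a\in(0,1]$ on her new measurement, and total weight $1-a$ on estimates from the previous round. Her own new noise contributes $a^2r$ to her error. Her lag behind the state contributes $(1-a)^2/(a(2-a))$ in the limit. The sum is $\gtrsim r^{1/3}$ for every $a$. In a symmetric steady state of best response the error also equals $ar$, and so it is $\gtrsim r^{1/2}$.

\section{Background results}

In this section $G$ is any symmetric graph.

\subsection{Estimates as polynomials}

Let $\cH$ be the closed linear span of all $X_t$ and $D_j(s)$, with covariance as the inner product. Each $F\in\cH$ has a unique representation
\[
F=F^X+\sum_s\sum_jF_s(j)D_j(s),
\]
where $F^X$ is in the closed span of the $X_t$ and $F_s\in\ell^2(V)$. We call $F_s$ the \emph{time-$s$ weights} of $F$. Let $P$ act on $\cH$ by fixing $F^X$ and replacing each $F_s$ by $PF_s$. Then $L=I-P$ is self-adjoint on $\cH$, and
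\begin{equation}\label{eq:L}
0\le L\le2,\qquad LS_t=0,\qquad \ip{F}{LF}=r\sum_s\ip{F_s}{LF_s},\qquad PM_i(s)=\frac1d\sum_{j\sim i}M_j(s).
\end{equation}

\begin{proposition}\label{prop:poly}
There are polynomials $p_{t,s}$ of degree at most $t-s$ such that, for all $i$,
\[
Y_i(t)=\sum_{s\le t}p_{t,s}(P)M_i(s).
\]
Moreover, $Y_i(t)$ is the orthogonal projection of $S_t$ on the span of $\{M_i(s)\}_{s\le t}$ and $\{PY_i(s)\}_{s<t}$.
\end{proposition}

\begin{proof}
Assume the claim for times before $t$. For $s<t$, by~\eqref{eq:L}, $PY_i(s)$ is the average of $Y_j(s)$ over the neighbors $j$ of $i$. So the projection in the statement, which we call $\hat Y_i$, is a linear function of the observations of $i$. For polynomials $p$ and $q$,
\[
\ip{p(P)M_i(s)}{q(P)M_j(s')}=p(1)q(1)\ip{S_s}{S_{s'}}+r\,\one_{s=s'}\,(pq)(P)(i,j),
\]
and $\ip{S_t}{q(P)M_j(s')}=q(1)\ip{S_t}{S_{s'}}$. By symmetry, the Gram matrix that determines $\hat Y_i$ does not depend on $i$. Hence $\hat Y_i$ has the stated polynomial form.

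By symmetry again, for $s<t$ the number $\ip{S_t-\hat Y_i}{Y_j(s)}$ is the same for all neighbors $j$. Its average is $\ip{S_t-\hat Y_i}{PY_i(s)}=0$. Thus $S_t-\hat Y_i$ is orthogonal to every observation of $i$. All variables are jointly Gaussian, so $\hat Y_i=Y_i(t)$.
\end{proof}

\subsection{Time evolution of errors and disagreement}

From now on we write $Y_t,M_t,D_t$ for the variables of agent $o$, and set $Y_{-1}=0$. Let $\cI_t$ be the span in Proposition~\ref{prop:poly}. Let $U_t$ be the component of $PY_t$ orthogonal to $\cI_t$. Since $Y_t\in\cI_t$, it is also the component of $-LY_t$ orthogonal to $\cI_t$. Define
\begin{align*}
e_t&=S_t-Y_t, & C_t&=\|e_t\|^2 &&\text{(error)},\\
Z_t&=Y_t-Y_{t-1}, & N_t&=\|Z_t\|^2 &&\text{(revision)},\\
W_t&=\text{projection of $e_t$ on $\mathbb{R}U_t$}, & w_t&=\|W_t\|^2 &&\text{(revision due to the neighbors)}.
\end{align*}
We also put $E_t=M_t-Y_t=D_t+e_t$ and $a_t=C_t/r$, and define the \emph{disagreement}
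\[
\delta_t=\ip{Y_t}{LY_t}=\tfrac12\E\bigl(Y_o(t)-Y_j(t)\bigr)^2\qquad(j\sim o).
\]

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $\ip{Y_t}{LY_s}=\ip{e_t}{Le_s}=\delta_t\one_{s=t}$.
\item[(b)] $\ip{Y_t}{D_s}=\ip{e_t}{e_s}\one_{s\le t}$. This is at least $C_t/2$ when $0\le t-s\le C_t/4$.
\item[(c)] $0<a_t<1$ and $T\le\sqrt r$. For $t\ge1$,
\begin{equation}\label{eq:N}
N_t=1+C_{t-1}-C_t=w_{t-1}+\frac{C_t^2}{r-C_t}.
\end{equation}
\item[(d)] $C_t^2/r\le\delta_t\le2\min\{C_t,N_t,w_t,N_{t+1}\}$, and $w_t=\delta_t^2/\|U_t\|^2$.
\item[(e)] Let $f_t=(1-a_{t+1})w_t/\delta_t$. The polynomials can be chosen so that the coefficient of degree $t-s$ in $p_{t,s}$ is $a_sf_sf_{s+1}\cdots f_{t-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $LY_t=-Le_t$. For $s<t$ the vector $LY_s$ lies in $\cI_t$, so it is orthogonal to $e_t$. It is also orthogonal to $S_t$, and hence to $Y_t$.

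(b) For $s\le t$ we have $e_t\perp E_s=D_s+e_s$, and $\ip{e_t}{D_s}=-\ip{Y_t}{D_s}$. This gives the identity, which is trivial for $s>t$. Since $e_t\perp Y_s$ for $s\le t$,
\[
\ip{e_t}{e_s}=\ip{e_t}{S_s}=C_t-\ip{e_t}{S_t-S_s}\ge C_t-\sqrt{(t-s)C_t}.
\]

(c) Let $R_0=0$ and $R_t=Y_{t-1}+W_{t-1}$. For $t\ge1$ this is the projection of $S_{t-1}$, and also of $S_t$, on $\cI_{t-1}+\mathbb{R}U_{t-1}$; it is the Bayesian version of the penultimate prediction. The vector $M_t-R_t=(S_t-R_t)+D_t$ is orthogonal to that space, and together with it spans $\cI_t$. With $b=\|S_t-R_t\|^2>0$, projecting on this vector gives
\begin{equation}\label{eq:kalman}
C_t=\frac{br}{b+r},\qquad Y_t=R_t+a_t(M_t-R_t),\qquad E_t=(1-a_t)(M_t-R_t).
\end{equation}
Therefore, with $W_{-1}=0$,
\begin{equation}\label{eq:Z}
\|E_t\|^2=r-C_t,\qquad Z_t=W_{t-1}+\frac{C_t}{r-C_t}E_t,\qquad E_t\perp W_{t-1}.
\end{equation}
This gives the second expression in~\eqref{eq:N}. The first holds because both sides of $e_{t-1}+X_t=e_t+Z_t$ are orthogonal sums. As $b\le C_{t-1}+1$, we get $T\le(T+1)r/(T+1+r)$, that is, $T(T+1)\le r$.

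(d) The time-$t$ weights of $Y_t$ are $a_t\one_{\{o\}}$, so $\delta_t\ge ra_t^2>0$ by~\eqref{eq:L}. By (a), $\delta_t=\ip{e_t}{Le_t}\le2C_t$ and $\delta_t\le\ip{Z_t}{LZ_t}\le2N_t$. Next, $\ip{e_t}{U_t}=-\ip{e_t}{LY_t}=\delta_t$. So $U_t\ne0$, $w_t=\delta_t^2/\|U_t\|^2$ and $W_t=(w_t/\delta_t)U_t$. Since $\|U_t\|^2\le\|LY_t\|^2\le2\delta_t$, we obtain $\delta_t\le2w_t\le2N_{t+1}$.

(e) By~\eqref{eq:kalman} and the formula for $W_t$, we have $Y_{t+1}\in f_tPY_t+a_{t+1}M_{t+1}+\cI_t$. Elements of $\cI_t$ involve $M_s$ through polynomials of degree at most $t-s$. The claim follows by induction.
\end{proof}

For a finitely supported sequence $\psi$ we write $Y_\psi=\sum_t\psi_tY_t$, and similarly $e_\psi$, $D_\psi$ and so on. By (a),
\[
\Q(\psi):=\sum_t\delta_t\psi_t^2=\ip{Y_\psi}{LY_\psi}=\ip{e_\psi}{Le_\psi}.
\]
For $s\ge1$ let $\Xi_s=E_s-(C_s/N_s)Z_s\in\cI_s$.

\begin{proposition}\label{prop:expand}
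We have $\ip{Z_t}{E_s}=C_t\one_{s=t}$ and $\|\Xi_s\|^2=r-C_s-C_s^2/N_s$, and the vectors $Z_0,Z_1,\Xi_1,Z_2,\Xi_2,\ldots$ are orthogonal. If $\psi$ is supported in $[1,t]$ and $\varphi_s=\delta_s\psi_s$, then
\begin{equation}\label{eq:expand}
LY_\psi=\Gamma+\sum_{s=1}^{t+1}\xi_s\Xi_s,\qquad\text{where}\quad
\Gamma=\sum_{s\ge1}\frac{\varphi_s-\varphi_{s-1}}{N_s}Z_s,
\end{equation}
for some numbers $\xi_s$ with $\sum_s\xi_s^2\|\Xi_s\|^2\le2\Q(\psi)$.
\end{proposition}

\begin{proof}
The previous proof shows that $E_0,W_0,E_1,\ldots,W_t,E_{t+1}$ is an orthogonal basis of $\cI_{t+1}$. By~\eqref{eq:Z}, $Z_0$ is a nonzero multiple of $E_0$, and $Z_s,\Xi_s$ is an orthogonal basis of the plane spanned by $W_{s-1},E_s$. The first sentence follows. Now expand $LY_\psi\in\cI_{t+1}$ in the new basis. By Proposition~\ref{prop:basic}(a), $\ip{LY_\psi}{Z_s}=\varphi_s-\varphi_{s-1}$. Finally, $\|LY_\psi\|^2\le2\Q(\psi)$.
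\end{proof}

\subsection{The benchmark}

\begin{proposition}\label{prop:bench}
For integers $m\ge1$ and $t\ge2m$,
\[
\frac{m}{1+m^2|B_{m-1}|/r}\le C_t^*\le2m+\frac{r}{m|B_{m-1}|}.
\]
\end{proposition}

\begin{proof}
For the upper bound, average $M_j(t-k)$ over $j\in B_{m-1}$ and $m\le k<2m$. For the lower bound let
\[
F=\sum_{k=0}^{m-1}\Bigl(X_{t-k}-\frac{m-k}{r}\sum_{j\in B_k}D_j(t-k)\Bigr).
\]
Then $F\perp M_j(t-k)$ for all $0\le k\le t$ and $j\in B_k$, so $C_t^*\ge\ip{F}{S_t}^2/\|F\|^2$. Here $\ip{F}{S_t}=m$ and $\|F\|^2\le m+m^3|B_{m-1}|/r$.
\end{proof}

Taking $m=1$ gives $C_t^*\ge r/(1+r)$. Since $|B_k|\le\min\{n,(d+1)^k\}$, we may also take $m=\lfloor\log r/(2\log(d+1))\rfloor$, and, if $r\ge n$, $m=\lfloor\sqrt{r/n}\rfloor$. For $r$ large in terms of $d$, and late $t$, this gives
\begin{equation}\label{eq:bench}
C_t\ge C_t^*\gtrsim\log r+\sqrt{r/n}.
\end{equation}
On $\Z^\nu$, taking $m=\lceil r^{1/(\nu+2)}\rceil$ gives $C_t^*\asymp r^{1/(\nu+2)}$ for $r\ge1$ and late $t$.

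\section{Efficient learning on expanders}\label{sec:exp}

Let $G$ be symmetric, with degree $d$ and gap $\gamma$. Let $\Pi$ be the orthogonal projection of $\cH$ on the kernel of $L$, and write $F^\perp=F-\Pi F$. Then
\begin{equation}\label{eq:gap}
\gamma\|F^\perp\|^2\le\ip{F}{LF}.
\end{equation}
The vectors $\Pi D_s$ are orthogonal to each other and to the state, and have squared norm $r/n$. Indeed, $\Pi D_s$ is the average of the $D_j(s)$ if $n<\infty$, and is zero otherwise.

Put $m_0=\lceil4096/\gamma^2\rceil$ and $n_0=2(d+1)^{m_0}$. In the three lemmas of this section we assume that $n\ge n_0$ and that $r$ is large in terms of $d$ and $\gamma$. By~\eqref{eq:bench} and Proposition~\ref{prop:basic}, at late times
\begin{equation}\label{eq:range}
4m_0\le C_t\le2T\le2\sqrt r,\qquad 1/r\le\delta_t\le4\sqrt r.
\end{equation}

\subsection{Neighbors repeatedly come close to agreement}

We first show that an agent's new measurement accounts for only a small part of her revision.

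\begin{lemma}\label{lem:small}
At late times, $C_t^2/N_t\le\gamma r/256$ and $\|\Xi_t\|^2\ge r/2$.
\end{lemma}

\begin{proof}
Let $t-m_0<s\le t$, and let $u$ be the time-$s$ weights of $Y_t$. By Proposition~\ref{prop:basic}(b) and~\eqref{eq:range}, $u(o)\ge C_t/(2r)$. The support of $u$ lies in $B_{m_0}$, which has at most $n/2$ elements. So the projection of $u$ on the kernel of $L$ has squared norm at most $\|u\|^2/2$. Summing over $s$ gives $\|Y_t^\perp\|^2\ge m_0C_t^2/(8r)$. Hence
\[
N_t\ge\frac{\delta_t}2\ge\frac{\gamma m_0C_t^2}{16r}\ge\frac{256\,C_t^2}{\gamma r}.
\]
The bound on $\|\Xi_t\|^2$ follows from Proposition~\ref{prop:expand} and~\eqref{eq:range}.
\end{proof}

To measure the correlation of errors over time, let $\Lambda(t_0)$ be the supremum of $\|e_c\|^2$ over finitely supported sequences $c$ on $[t_0,\infty)$ with $\sum c_t^2=1$. It is at most $4r$, because $e_c=E_c-D_c$. It is nonincreasing in $t_0$; let $\Lambda$ be its limit. By duality,
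\begin{equation}\label{eq:dual}
\sum_{s\ge t_0}\ip{e_t}{e_s}^2\le C_t\Lambda(t_0).
\end{equation}
By Proposition~\ref{prop:basic}(b), the left side is at least $C_t^3/16$ once $t\ge t_0+r$. Therefore
\begin{equation}\label{eq:TLambda}
T^2\le16\Lambda.
\end{equation}

Let $\alpha=\sqrt\gamma/32$ and $\ell=\lceil(2/\alpha)\log r\rceil$. A \emph{window} is a set of $\ell$ consecutive times.

\begin{lemma}\label{lem:agree}
Every late window supports a probability vector $\psi$ with
\[
\Q(\psi)\le\frac{64\,T(\Lambda+r/n)}{r}.
\]
\end{lemma}

\begin{proof}
Fix $t_0$ such that \eqref{eq:range} and Lemma~\ref{lem:small} hold from $t_0$ on, and
\begin{equation}\label{eq:t0}
\sup_{t\ge t_0}C_t\cdot\bigl(\Lambda(t_0)+r/n\bigr)\le2T(\Lambda+r/n).
\end{equation}
Let $J$ be a window after $t_0$.

\textbf{Choice of $\psi$.} Let $\rho(t)$ be the distance from $t$ to the complement of $J$. Put $\varphi_t=e^{\alpha\rho(t)}-1$ and $\psi_t=\varphi_t/\delta_t$, and write $\Q=\Q(\psi)=\sum\varphi_t^2/\delta_t$. If $\rho(s)\ne\rho(s-1)$, let $t\in J$ be whichever of $s-1,s$ has the larger $\rho$. Then $|\varphi_s-\varphi_{s-1}|\le\alpha(\varphi_t+1)$ and $N_s\ge\delta_t/2$. Each $t$ arises at most twice, so the vector $\Gamma$ in~\eqref{eq:expand} satisfies
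\[
\|\Gamma\|^2\le4\alpha^2\sum_{t\in J}\frac{(\varphi_t+1)^2}{\delta_t}\le8\alpha^2(\Q+\ell r).
\]
The middle term of $\Q$ is at least $(r-1)^2/(4\sqrt r)\ge\ell r$. Hence $\|\Gamma\|^2\le16\alpha^2\Q=\gamma\Q/64$. This inequality is homogeneous, so we may rescale $\psi$ to be a probability vector.

\textbf{Comparison of $LY_\psi$ with the agent's own noise.} Since $\Xi_s=D_s+e_s-(C_s/N_s)Z_s$, equation~\eqref{eq:expand} reads
\[
LY_\psi=\sum_{s\ge t_0}\xi_sD_s+\Gamma+F_1+F_2+F_3,
\]
where
\[
F_1=\sum_{s<t_0}\xi_s\Xi_s,\qquad F_2=\sum_{s\ge t_0}\xi_se_s,\qquad F_3=-\sum_{s\ge t_0}\xi_s\frac{C_s}{N_s}Z_s.
\]
By Lemma~\ref{lem:small}, $\sum_{s\ge t_0}\xi_s^2\le4\Q/r$, and so
\[
\|F_3\|^2=\sum_{s\ge t_0}\xi_s^2\frac{C_s^2}{N_s}\le\frac{\gamma\Q}{64}.
\]
By~\eqref{eq:gap} and~\eqref{eq:range}, for large $r$,
\[
\|F_2^\perp\|^2\le\frac1\gamma\sum_{s\ge t_0}\xi_s^2\delta_s\le\frac{16\Q}{\gamma\sqrt r}\le\frac{\gamma\Q}{64}.
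\]
The vector $F_1$ is the projection of $LY_\psi$ on a finite-dimensional space that does not depend on $J$. For a fixed $F\in\cH$, Bessel's inequality for the form $\ip{\cdot}{L\,\cdot}$ gives $\sum_t\ip{LY_t}{F}^2/\delta_t\le\ip{F}{LF}$. So, as $J$ moves to infinity,
\[
\frac{\ip{LY_\psi}{F}^2}{\Q}\le\sum_{t\in J}\frac{\ip{LY_t}{F}^2}{\delta_t}\longrightarrow0.
\]
Thus $\|F_1\|^2\le\gamma\Q/64$ for all late windows. Altogether, $\|(\Gamma+F_1+F_2+F_3)^\perp\|\le\sqrt{\gamma\Q}/2$.

\textbf{The bound on $\Q$.} Let $y=Y_\psi^\perp$, so that $\ip{y}{LY_\psi}=\Q$ and $\|y\|\le\sqrt{\Q/\gamma}$. Then
\[
\frac\Q2\le\sum_{s\ge t_0}\xi_s\ip{y}{D_s},\qquad\text{and hence}\qquad
\Q\le\frac{16}r\sum_{s\ge t_0}\ip{y}{D_s}^2.
\]
For $t\in J$ we have $\ip{Y_t^\perp}{D_s}=\ip{e_t}{e_s}\one_{s\le t}+\ip{e_t}{\Pi D_s}$. By~\eqref{eq:dual}, Bessel's inequality and~\eqref{eq:t0},
\[
\sum_{s\ge t_0}\ip{Y_t^\perp}{D_s}^2\le2C_t\bigl(\Lambda(t_0)+r/n\bigr)\le4T(\Lambda+r/n).
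\]
The same bound holds for $y$, which is a convex combination of the $Y_t^\perp$.
\end{proof}

\subsection{From agreement to accuracy}

Lemma~\ref{lem:agree} bounds disagreement in terms of $\Lambda$. We now bound $\Lambda$ in terms of disagreement, and combine the two.

\begin{lemma}\label{lem:Lambda}
$\Lambda\lesssim\ell T+\ell^2+r/n$.
\end{lemma}

\begin{proof}
Take a late time $t_1$, and partition $[t_1,\infty)$ into windows $J_1,J_2,\ldots$, with vectors $\psi^1,\psi^2,\ldots$ from Lemma~\ref{lem:agree}. Let $c$ be finitely supported on $[t_1,\infty)$ with $\sum c_t^2=1$, and let $x=\|e_c\|$. Put $\kappa_j=\sum_{t\in J_j}|c_t|$, so that $\sum_j\kappa_j^2\le\ell$. We move the mass of $c$ within each window onto $\psi^j$, by setting
\[
\tilde c=\sum_j\Bigl(\sum_{t\in J_j}c_t\Bigr)\psi^j.
\]
The windows are disjoint, so $\Q(\tilde c)\le64\,\ell T(\Lambda+r/n)/r$.

For $t\in J_j$ let $b_t=\sum_{u\in J_j,\,u\ge t}(c_u-\tilde c_u)$, so that $|b_t|\le2\kappa_j$. Since $c-\tilde c$ sums to zero on each window, summation by parts gives
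\[
Y_c-Y_{\tilde c}=Z_b,\qquad e_c-e_{\tilde c}=X_b-Z_b.
\]
By~\eqref{eq:N}, $\sum_{t\in J_j}N_t\le\ell+2T$. So $\|Z_b\|$ and $\|X_b\|$ are at most $A=2\sqrt{\ell(\ell+2T)}$, and $\|e_{\tilde c}\|\le x+2A$.

By Proposition~\ref{prop:basic}(b),
\[
\frac{x^2}2\le\sum_{s\le t}c_sc_t\ip{e_t}{e_s}=\ip{Y_c}{D_c}
=\ip{Z_b}{D_c}+\ip{Y_{\tilde c}^\perp}{D_c}+\ip{\Pi Y_{\tilde c}}{D_c}.
\]
Using $D_c=E_c-e_c$ for the first term and~\eqref{eq:gap} for the second,
\begin{align*}
\ip{Z_b}{D_c}&=\sum_tb_tc_tC_t-\ip{Z_b}{e_c}\le4\ell T+Ax,\\
\ip{Y_{\tilde c}^\perp}{D_c}&\le\sqrt{r\Q(\tilde c)/\gamma}\le8\sqrt{\ell T(\Lambda+r/n)/\gamma},\\
\ip{\Pi Y_{\tilde c}}{D_c}&=-\ip{e_{\tilde c}}{\Pi D_c}\le(x+2A)\sqrt{r/n}.
\end{align*}
The inequality $pq\le p^2/8+2q^2$ now yields
\[
\frac{x^2}2\le\frac{x^2}4+\frac\Lambda8+O\bigl(\ell T+\ell^2+r/n\bigr).
\]
The supremum of $x^2$ over $c$ is $\Lambda(t_1)\ge\Lambda$, and $\Lambda$ is finite. The lemma follows.
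\end{proof}

\thmEfficient*

\begin{proof}
Let $r_0\ge n_0$ be large enough for~\eqref{eq:bench} and the lemmas above. If $r\ge r_0$ and $n\ge n_0$, then \eqref{eq:TLambda} and Lemma~\ref{lem:Lambda} give $T^2\lesssim\ell T+\ell^2+r/n$. Hence $T\lesssim\log r+\sqrt{r/n}$. If $r\ge r_0$ and $n<n_0$, the same bound follows from $T\le\sqrt r$. In both cases \eqref{eq:bench} is a matching lower bound. If $r<r_0$, both claims follow from $r/(1+r_0)\le C_t^*\le C_t\le r$.
\end{proof}

\section{Non-convergence on expanders}

We now show that near-agreement is followed by a freeze. To revise substantially, agents would have to amplify their small differences of opinion. This would also amplify the noise in distant measurements, which they have no means of removing.

\thmFreeze*

\begin{proof}
For large $r_0$ the lemmas of Section~\ref{sec:exp} apply. Since $r/n\le1$, they give $T\lesssim\log r$ and $\Lambda\lesssim\log^2r$. A probability vector on a window has $\sum\psi_t^2\ge1/\ell$. So, by Lemma~\ref{lem:agree}, every late window contains a time $s$ with
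\begin{equation}\label{eq:bottom}
\delta_s\le\ell\,\Q(\psi)\lesssim\frac{\log^4r}{r}.
\end{equation}

Let $0\le k<m$, $t=s+k$ and $\Phi=f_s\cdots f_{t-1}$. At late times $u$, Lemma~\ref{lem:small} and~\eqref{eq:N} give $N_{u+1}\le2w_u$. As $a_{u+1}\le1/2$, it follows that $\delta_{u+1}\le4w_u\le8f_u\delta_u$. Hence
\[
\delta_t\le8^k\Phi\,\delta_s.
\]

Since $|B_k|\le(d+1)^k\le r^{1/8}<n$, there is an agent $j$ at distance $k+1$ from $o$. No element of $\cI_t$ puts weight on $D_j(s)$. By Proposition~\ref{prop:basic}(e), the weight of $U_t$ on $D_j(s)$ is therefore $a_s\Phi P^{k+1}(o,j)\ge a_s\Phi d^{-k-1}$. As $C_s\ge1$,
\[
\|U_t\|^2\ge ra_s^2\Phi^2d^{-2k-2}\ge\frac{\Phi^2}{r\,d^{2k+2}}.
\]
The unknown factor $\Phi$ cancels, and we obtain
\[
N_{t+1}\le2w_t=\frac{2\delta_t^2}{\|U_t\|^2}\le2d^2(8d)^{2k}\,r\delta_s^2\lesssim r^{-3/4}\log^8r,
\]
by~\eqref{eq:bottom} and $(8d)^{2m}\le r^{1/4}$. Revisions are orthogonal, so for large $r$
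\[
\|Y_{s+m}-Y_s\|^2=\sum_{k=0}^{m-1}N_{s+k+1}\le r^{-1/2}.
\]
By Proposition~\ref{prop:poly} the same holds for every agent. Summing~\eqref{eq:N} gives $C_{s+m}\ge C_s+m-r^{-1/2}$. Such times $s$ occur infinitely often, so
\[
\limsup C_t-\liminf C_t\ge m-r^{-1/2}\gtrsim\log r\gtrsim T.\qedhere
\]
\end{proof}

\section{Learning on lattices}

Let $G=\Z^\nu$ with $\nu\ge3$, and let $r$ be large. At late times $1\le C_t\le2T\le2\sqrt r$.

The walk is transient, so $g=\sum_kP^k(o,o)$ is finite. For $u\in\ell^2(V)$ and $0<z<1$, the Cauchy--Schwarz inequality gives $u(o)^2\le(I-zP)^{-1}(o,o)\,\ip{u}{(I-zP)u}$. Letting $z\to1$ and using~\eqref{eq:L}, we find
\begin{equation}\label{eq:transient}
\sum_s\ip{F}{D_s}^2\le rg\,\ip{F}{LF}\qquad\text{for all }F\in\cH.
\end{equation}

\subsection{The upper bound}

\begin{lemma}\label{lem:resist}
Let $x>0$, and let $A\subset[x,\infty)$ be a set of times of diameter at most $2x$, on which $C_t\ge x$. Then $\sum_{t\in A}1/\delta_t\lesssim r/x^3$.
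\end{lemma}

\begin{proof}
By splitting $A$ into at most $17$ parts, we may assume that its diameter is at most $x/8$. Let $F=\sum_{t\in A}Y_t/\delta_t$ and $h=\sum_{t\in A}1/\delta_t=\ip{F}{LF}$. There are at least $x/8$ times $s$ in $[\min A-x/8,\min A]$. For each of them, $\ip{F}{D_s}\ge hx/2$ by Proposition~\ref{prop:basic}(b). So~\eqref{eq:transient} gives $h^2x^3/32\le rgh$.
\end{proof}

\begin{lemma}\label{lem:upper}
$T^4\lesssim r$.
\end{lemma}

\begin{proof}
Choose a late $t$ with $C_t\ge3T/4$, and let $A$ be the set of times in $[t-T/4,t]$. By~\eqref{eq:N} the error grows by at most $1$ per round, so it is at least $T/2$ on $A$. Also $\sum_A\delta_u\le2\sum_AN_u\le2(|A|+2T)\lesssim T$. By Lemma~\ref{lem:resist},
\[
T^2\lesssim|A|^2\le\sum_{u\in A}\delta_u\sum_{u\in A}\frac1{\delta_u}\lesssim\frac r{T^2}.\qedhere
\]
\end{proof}

\subsection{A sum rule}

For the lower bound we show that on a lattice the process has long calm stretches, in which neighbors never come close to agreement. Define
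\[
\Delta_t=\log\frac{N_{t+1}}{N_t},\qquad
q_t=\frac{\delta_t}2\bigl(N_t^{-1/2}+N_{t+1}^{-1/2}\bigr)^2,\qquad
\chi_t=(q_t-1-\log q_t)+2\log\cosh\frac{\Delta_t}4.
\]
Both terms of $\chi_t$ are nonnegative, and $\chi_t=0$ exactly when $N_t=N_{t+1}=2\delta_t$. For $t\ge1$ let
\[
\varepsilon_t=\log\frac{N_t}{(1-a_t)w_{t-1}}.
\]
This measures the share of the new measurement in the revision at time $t$. We will use the elementary bound
\begin{equation}\label{eq:cosh}
\log\cosh z\ge\tfrac13\min\{z^2,|z|\}.
\end{equation}

\begin{lemma}\label{lem:sumrule}
As $H\to\infty$, we have $\sum_{t<H}\chi_t\le\sum_{t=1}^H\varepsilon_t+o(H)$.
\end{lemma}

\begin{proof}
We have $q_t=2\delta_t\cosh^2(\Delta_t/4)/\sqrt{N_tN_{t+1}}$ and $\delta_tf_t=N_{t+1}e^{-\varepsilon_{t+1}}$. Therefore
\[
\chi_t=\varepsilon_{t+1}-\frac{\Delta_t}2+(q_t-1)+\log\frac{f_t}2.
\]
We sum over $t<H$ and bound the last three sums in turn.

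First, $\sum_{t<H}\Delta_t=\log(N_H/N_0)$ is bounded, since $1/r\le N_H\le1+r$ at late times.

Second, let $F=\sum_{t\le H}(-1)^tZ_t/\sqrt{N_t}$, so that $\|F\|^2=H+1$. Write $F$ as a combination of the $Y_t$. Proposition~\ref{prop:basic}(a) then gives $2\sum_{t<H}q_t\le\ip{F}{LF}\le2(H+1)$. Hence $\sum_{t<H}(q_t-1)\le1$.

Third, let $\mu$ be the spectral measure of $P$ at $o$. It is the law of the average of $\nu$ independent cosines of uniform angles. Each cosine has density at least $1/\pi$ on $[-1,1]$. So for each $b\in(0,1)$, $\mu$ has density at least some $c_b>0$ on $[-b,b]$. Among monic polynomials of degree $H$, the rescaled Legendre polynomial has the least squared norm on $[-b,b]$, namely
\[
\frac{2b^{2H+1}}{2H+1}\cdot\frac{4^H}{\binom{2H}H^2}\ge\frac{2b}{2H+1}\Bigl(\frac b2\Bigr)^{2H}.
\]
The time-$0$ weights of $Y_H$ contribute $r\int p_{H,0}^2\,d\mu$ to $C_H<r$. By Proposition~\ref{prop:basic}(e),
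\[
1\ge\int p_{H,0}^2\,d\mu\ge(a_0f_0\cdots f_{H-1})^2\,\frac{2bc_b}{2H+1}\Bigl(\frac b2\Bigr)^{2H}.
\]
As $b<1$ is arbitrary, $\limsup_H\frac1H\sum_{t<H}\log(f_t/2)\le0$.
\end{proof}

The last two estimates match because the spectrum of the lattice is the whole of $[-1,1]$. This is the step that fails on an expander.

\begin{lemma}\label{lem:calm}
$\limsup_H\frac1H\sum_{t<H}\chi_t\lesssim T^2/r$.
\end{lemma}

\begin{proof}
Let $t$ be late. By~\eqref{eq:transient}, $C_{t-1}^2=\ip{Y_{t-1}}{D_{t-1}}^2\le rg\delta_{t-1}\le2rg\,w_{t-1}$. Since $C_t\le C_{t-1}+1\le2C_{t-1}$, equation~\eqref{eq:N} gives $N_t-w_{t-1}\le2C_t^2/r\le16g\,w_{t-1}$. So, with $K_1=2(1+16g)$,
\begin{equation}\label{eq:eps}
\varepsilon_t\le\frac{N_t-w_{t-1}}{w_{t-1}}+2a_t\le\frac{K_1C_t^2}{rN_t}+\frac{4T}r.
\end{equation}
It remains to control the times at which $N_t$ is small. Let $\Theta\ge1$ be a constant to be chosen, and let $\theta=e^{-\Theta}/2$.

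Call a maximal interval of times with $N_t<1/2$ a \emph{stall}. In a stall the error grows by more than $1/2$ per round, so stalls are finite. Consider a late stall $[t_1,t_2]$ that contains a time with $N_t<\theta$. Let $t_*$ be the first such time, and let $x=C_{t_*}\ge1$.

On $[t_*,t_2]$ the error is at least $x$. The times in this interval with $2^jx\le C_t<2^{j+1}x$ form a set of diameter at most $2\cdot2^jx$. Apply Lemma~\ref{lem:resist} to each of these sets, use $N_t\ge\delta_t/2$, and sum over $j\ge0$. This gives
\begin{equation}\label{eq:gain}
\sum_{t=t_*}^{t_2}\frac{K_1C_t^2}{rN_t}\le\frac{K_2}x,
\end{equation}
where $K_2$ depends only on $\nu$.

On the other hand, let $k=t_*-t_1+1$. Then $k\le2x$, by the growth of the error. Since $N_{t_1-1}\ge1/2$, the $k$ numbers $\Delta_{t_1-1},\ldots,\Delta_{t_*-1}$ sum to at most $-\Theta$. By convexity and~\eqref{eq:cosh},
\begin{equation}\label{eq:cost}
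\sum_{t=t_1-1}^{t_*-1}\chi_t\ge2k\log\cosh\frac\Theta{4k}\ge\min\Bigl\{\frac{\Theta^2}{24k},\frac\Theta6\Bigr\}\ge\frac\Theta{48x}.
\end{equation}
Choose $\Theta=\max\{1,96K_2\}$. Then the sum in~\eqref{eq:gain} is at most half the sum in~\eqref{eq:cost}. The ranges of summation in~\eqref{eq:cost} are disjoint for different stalls, and lie below $H$ when $t_*\le H$. Every late time with $N_t<\theta$ is covered by~\eqref{eq:gain} for some stall. So~\eqref{eq:eps} gives
\[
\sum_{t=1}^H\varepsilon_t\le\frac12\sum_{t<H}\chi_t+H\Bigl(\frac{4K_1T^2}{\theta r}+\frac{4T}r\Bigr)+o(H).
\]
Lemma~\ref{lem:sumrule} and $T\ge1$ complete the proof.
\end{proof}

\subsection{The lower bound}

\thmLattice*

\begin{proof}
By Proposition~\ref{prop:bench} and Lemma~\ref{lem:upper}, it remains to show that $T^4\gtrsim r$. Let $\beta=2^{25}$, and let $m$ be an even integer in $[\beta T,2\beta T]$. We may assume that $T^4\le\kappa r$ for a small constant $\kappa=\kappa(\nu)$, since otherwise we are done.

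\textbf{A calm stretch.} By Lemma~\ref{lem:calm}, there are arbitrarily late intervals $J=[t_1,t_1+m]$ with
\[
(m+1)\sum_{t\in J}\chi_t\lesssim\frac{m^2T^2}r\lesssim\kappa.
\]
If $\kappa$ is small enough, then $q_t\in[1/2,2]$ and $|\Delta_t|\le4$ on $J$, and by~\eqref{eq:cosh},
\[
\sum_{t\in J}|\Delta_t|\le\Bigl(24(m+1)\sum_{t\in J}\chi_t\Bigr)^{1/2}\le\log2.
\]
So $N_{t_1},\ldots,N_{t_1+m+1}$ are within a factor of $2$ of each other. By~\eqref{eq:N} their mean is within $2T/m\le1/2$ of $1$. Hence they lie in $[1/4,4]$. By the definition of $q_t$, we then have $\delta_t\in[1/16,4]$ on $J$.

\textbf{Calm stretches require a large error.} Let $\varphi_t=\min\{t-t_1,\,t_1+m-t\}/m$ on $J$ and $\varphi_t=0$ elsewhere. Let $\psi_t=\varphi_t/\delta_t$ and $\Q=\Q(\psi)$. In the notation of~\eqref{eq:expand},
\[
\Q\ge\frac m{128},\qquad\sum_t\psi_t\le8m,\qquad\|e_\psi\|\le8m\sqrt{2T},\qquad\|\Gamma\|^2\le\frac4m.
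\]
For $s<t_1$ we have $\Xi_s\perp e_\psi$, and no $\Xi_s$ with $s>t_1+m$ appears in~\eqref{eq:expand}. Hence
\[
\Q=-\ip{LY_\psi}{e_\psi}=-\ip{\Gamma}{e_\psi}-\sum_{s\in J}\xi_s\ip{\Xi_s}{e_\psi}.
\]
By the choice of $\beta$, we have $|\ip{\Gamma}{e_\psi}|\le16\sqrt{2mT}\le m/256\le\Q/2$. On $J$ we have $\|\Xi_s\|^2\ge r-2T-16T^2\ge r/2$, and so $\sum_{s\in J}\xi_s^2\le4\Q/r$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:final}
r\Q\le16\sum_{s\in J}\ip{\Xi_s}{e_\psi}^2.
\end{equation}

For $s,t\in J$, the number $\ip{E_s}{e_t}$ is $0$ if $s\le t$ and $\ip{e_s}{e_t}$ if $s>t$. So $|\ip{E_s}{e_\psi}|\le16Tm$, and $\sum_{s\in J}\ip{E_s}{e_\psi}^2\lesssim T^5$. By Bessel's inequality,
\[
\sum_{s\in J}\frac{C_s^2}{N_s^2}\ip{Z_s}{e_\psi}^2\le16T^2\|e_\psi\|^2\lesssim T^5.
\]
Thus the right side of~\eqref{eq:final} is $\lesssim T^5$, while the left side is $\gtrsim rT$. Hence $T^4\gtrsim r$.
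\end{proof}

\section{Conclusion}

On the complete graph, rational agents learn perfectly and their errors converge~\cite{FST}. On symmetric expanders of bounded degree the first property survives up to a constant factor, while the second fails when the measurements are weak and the society is large. An analysis restricted to steady states would therefore miss what rational agents do on these networks. On lattices of dimension at least three even approximate efficiency fails.

Our results have limits. Symmetry and equal precisions are essential to the proofs, because they make the average of the neighbors' estimates a sufficient statistic. We do not know whether Theorems~\ref{thm:eff} and~\ref{thm:freeze} hold on arbitrary expanders. Our constants are very large, and we have not located the value of $r$ at which oscillation begins. It also remains open whether the oscillation is asymptotically periodic, and whether $C_t$ converges on lattices, where Theorem~\ref{thm:lattice} determines the order of its upper limit.

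\end{document}
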